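\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amssymb,esint}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{coro}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\cd}{\mathsf{c}_d}
\newcommand{\ep}{\varepsilon}
\newcommand{\mub}{\mu_\beta}
\newcommand{\muv}{\mu_\infty}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[A short proof of the Armstrong--Serfaty estimates]{A short proof of the Armstrong--Serfaty estimates for the thermal equilibrium measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

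\begin{abstract}
The thermal equilibrium measure $\mu_\beta$ minimizes the mean-field free energy of a Coulomb gas at inverse temperature $\beta$. For a $C^2$ confining potential whose droplet is nondegenerate and has $C^{1,1}$ boundary, Armstrong and Serfaty quantified its convergence to the equilibrium measure as $\beta\to\infty$. We give a short proof of their theorem, under the same assumptions and in every dimension $d\ge2$. One comparison principle, applied to the equilibrium measure and to a regularization of it by the heat flow, shows that $\mu_\beta$ is comparable to $e^{-\beta\zeta}$, where $\zeta$ is the effective potential. For smoother potentials and large $\beta$, the expansion in powers of $\beta^{-1}$ inside the droplet then follows from the maximum principle, with a boundary error that decays exponentially on the scale $\beta^{-1/2}$.
\end{abstract}

\maketitle

\section{Introduction}

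\subsection{Setting of the problem}
In a Coulomb gas, particles in $\R^d$ are confined by a potential $V$ and repel one another through the kernel
\[
\g(x):=-\log|x|\quad\text{if } d=2,\qquad \g(x):=|x|^{2-d}\quad\text{if } d\ge3 .
\]
We write $h^\mu:=\g*\mu$, so that $-\Delta h^\mu=\cd\mu$ for a constant $\cd>0$, and we identify measures with their densities. When the number of particles is large, their distribution is governed, at zero and at positive temperature respectively, by the functionals
\begin{equation}\label{energy}
\E(\mu):=\frac12\iint \g(x-y)\,d\mu(x)\,d\mu(y)+\int V d\mu,
\qquad
\E_\beta(\mu):=\E(\mu)+\frac1\beta\int\mu\log\mu .
\end{equation}
Their minimizers among probability measures are the \emph{equilibrium measure} $\muv$ and the \emph{thermal equilibrium measure} $\mub$. The first solves an obstacle problem: for some constant~$c_\infty$,
\begin{equation}\label{zeta}
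\zeta:=h^{\muv}+V-c_\infty\ge0\ \text{ in }\R^d,\qquad \zeta=0\ \text{ in }\Sigma:=\supp\muv .
\end{equation}
The second satisfies, for some constant $c_\beta$,
\begin{equation}\label{EL}
\mub=\exp\big(-\beta(h^{\mub}+V-c_\beta)\big).
\end{equation}

Armstrong and Serfaty \cite[Theorem 1]{AS} proved that $h^{\mub}-c_\beta$ and $h^{\muv}-c_\infty$ differ by $O(1/\beta)$. They also described the tails of $\mub$ and expanded it in powers of $1/\beta$ inside the droplet $\Sigma$. Their theorem is an input to the study of the gas itself in \cite{AS2,Se,Th}. Earlier, Berman \cite{Be} had obtained the rate $\beta^{-1}\log\beta$ for the analogous problem on a compact K\"ahler manifold. The proof of the upper bound on $\mub$ in \cite{AS} was adapted to Riesz-type kernels in \cite{GP}, and Thoma \cite{Th} bounded the one-point function of the gas from above in terms of $e^{-\beta\zeta}$. We know of no proof of the whole theorem other than the original one.

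Most of the work in \cite{AS} goes into bounding $\mub$ from below. A first comparison argument gives the rate $\beta^{-1}\log\beta$. An analysis of the radial ODE turns this into a lower bound away from $\partial\Sigma$. The logarithm is then removed by a second comparison argument, in which the mass of the boundary layer is reflected across a hypersurface and the resulting singular integrals are estimated in local coordinates. Finally, the expansion is obtained from iterated Caccioppoli inequalities and the De Giorgi--Nash and Schauder theories.

The proof given here needs none of these steps. For a probability density $\nu$ and $b\in\R$, let
\[
T_b\nu:=\exp\big(-\beta(h^\nu+V-b)\big),
\]
so that \eqref{EL} reads $\mub=T_{c_\beta}\mub$. One integration by parts shows that, for bounded $\nu$ (with a logarithmic moment if $d=2$),
\[
\nu\le T_b\nu\ \Longrightarrow\ \mub\le T_b\nu,
\qquad\qquad
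\nu\ge T_b\nu\ \Longrightarrow\ \mub\ge T_b\nu .
\]
The choice $\nu=\muv$ gives $\mub\le Ce^{-\beta\zeta}$ at once. Our main observation is that the opposite bound comes from running the \emph{heat flow} from $\muv$ for a time $t$ of order $1/\beta$. The flow preserves mass and creates the Gaussian tail that is needed outside $\Sigma$. Moreover it changes the potential by only $O(t)$, because the time derivative of the potential is $-\cd$ times the density, which stays bounded. No logarithm ever appears.

The remaining ingredients are not new. The comparison principle is a form of the domination principle of potential theory (see \cite{ST}, and \cite{BT} for the complex Monge--Amp\`ere version), and we prove it as one proves Kato's inequality \cite{Ka}. Heat kernel smoothing has been used for Coulomb energies, for instance in \cite{GZ}. Mixing a small multiple of a positive density into a barrier is a device from the K\"ahler setting \cite{Be}, and the exponential barrier of Section~\ref{secreg} is standard in singular perturbation problems, see for instance \cite{BBH}. From \cite{AS} we keep the general plan of comparing potentials, the interpolation that gives the gradient bound, the approximations $f_k$ below, and the idea of studying $\mub/f_k$ at scale $\beta^{-1/2}$.

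\subsection{Assumptions and results}
To treat all dimensions together, we set
\[
\ell(x):=\begin{cases}\log(1+|x|)&\text{if } d=2,\\ 0&\text{if } d\ge3,\end{cases}
\qquad W:=V-\ell,\qquad \delta(x):=\dist(x,\Sigma).
\]
The assumptions are those of \cite{AS}: for some $\alpha>0$,
\begin{gather}
V\in C^2(\R^d),\qquad W(x)\to+\infty\ \text{ as }|x|\to\infty,\label{A1}\\
\partial\Sigma\in C^{1,1},\qquad \Delta V\ge\alpha\ \text{ in a neighborhood of }\Sigma,\label{A2}\\
\zeta\ge\alpha\min(\delta^2,1)\ \text{ in }\R^d,\label{A3}
\end{gather}
and $\beta>0$ is such that
\begin{equation}\label{A4}
\int e^{-\beta W/2}<\infty\qquad\text{and, if } d=2,\qquad \int_{|x|\ge1}e^{-\beta W}|x|\log^2|x|\,dx<\infty .
\end{equation}
Since $W$ is bounded below, \eqref{A4} persists when $\beta$ is increased.

As in \cite{AS}, we start from the classical description of the equilibrium measure in this setting (see \cite{ST}, \cite{Ca} and \cite[Chapter 2]{Se}): $\Sigma$ is compact, \eqref{zeta} holds, and
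\begin{equation}\label{muinf}
\muv=\cd^{-1}\,\Delta V\,\mathbf 1_\Sigma .
\end{equation}
As this density is bounded, $\zeta$ is continuous and \eqref{zeta} holds at every point. We put
\[
M:=\|\muv\|_{L^\infty},\qquad \Sigma_r:=\{x\in\Sigma:\dist(x,\partial\Sigma)\ge r\}.
\]
We use the norm $\|f\|_{C^n(A)}:=\sum_{j\le n}\sup_A|\nabla^jf|$. Adding to it the $\gamma$-H\"older seminorm of $\nabla^nf$ on $A$ gives $\|f\|_{C^{n,\gamma}(A)}$.

\begin{theo}\label{main}
Assume \eqref{A1}--\eqref{A4}. Then $\E_\beta$ has a unique minimizer $\mub$, and it satisfies \eqref{EL}. There are $c,C>0$, depending only on $V$ and $d$, such that if $\beta>2$, then
\begin{equation}\label{key}
c\,e^{-\beta\zeta}\le\mub\le M e^{-\beta\zeta}\quad\text{in }\R^d,
\end{equation}
and moreover
\begin{gather}
0<\mub\le C\min\big(1,e^{-\beta(W-C)}\big)\ \text{ in }\R^d,\qquad \mub\ge c\ \text{ in }\Sigma,\label{r1}\\
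c\,e^{-C\beta\delta^2}\le\mub\le Ce^{-c\beta\delta^2}\ \text{ in }\{\delta\le1\},\label{r2}\\
\|h^{\mub}-c_\beta-h^{\muv}+c_\infty\|_{L^\infty(\R^d)}\le C\beta^{-1},\label{r3}\\
\|\nabla(h^{\mub}-h^{\muv})\|_{L^\infty(\R^d)}\le C\beta^{-1/2},\label{r4}\\
\mub(\Sigma^c)+\int_{\Sigma^c}\mub|\log\mub|\le C\beta^{-1/2}.\label{r5}
\end{gather}
Suppose in addition that $V\in C^{2m}$ for an integer $m\ge2$, and that $\beta$ is large enough in terms of $V,d,m$. Then the recursion
\begin{equation}\label{fk}
f_0:=\frac{\Delta V}{\cd},\qquad f_{k+1}:=f_0+\frac1{\beta\cd}\Delta\log f_k
\end{equation}
defines positive functions $f_0,\dots,f_{m-1}$ near $\Sigma$. If $V\in C^{2m,\gamma}$ with $\gamma\in(0,1]$, then $f_k\in C^{2(m-k-1),\gamma}(\Sigma)$. For every even $n$ with $0\le n\le 2m-4$, every $\gamma'\in[0,1]$ and every $r\ge0$,
\begin{equation}\label{r6}
\|\mub-f_{m-2-n/2}\|_{C^{n,\gamma'}(\Sigma_r)}\le C\beta^{\frac{n+\gamma'}2}e^{-c\sqrt\beta\,r}+C\beta^{1+n-m+\frac{\gamma'}2},
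\end{equation}
where $c$ and $C$ now also depend on $m$.
\end{theo}

This is \cite[Theorem 1]{AS}, read as explained in the next remark, with three small gains. The upper constant in \eqref{key} is explicit, \eqref{r6} needs no H\"older condition on $\nabla^{2m}V$, and the boundary term in \eqref{r6} decays exponentially. In \cite{AS} that term carries the factor $\exp(-C\log^2(\beta r^2))$ with $r=\dist(x,\partial\Sigma)$. For any value of $C$, this factor is at least a constant multiple of ours when $\beta r^2\ge1$.

\begin{remark}
Three formulas in the statement in \cite{AS} cannot be taken literally. First, in the planar case of \eqref{r1} it has $\log|x|$ in place of $\ell$. The two versions are equivalent for $|x|\ge1$, but the former would force $\mub(0)=0$. Second, the two constants in the exponents of \eqref{r2} are denoted there by one letter, and must be allowed to differ.

Third, the factor $\exp(-C\log^2(\beta r^2))$ tends to $0$ with $r$, and must be replaced by $1$ when $\beta r^2<1$. To see this, take $V=|x|^2$, so that $\Sigma$ is a ball and $f_k\equiv M$. By \eqref{key}, the function $v:=\log(M/\mub)$ satisfies $v\ge\beta\zeta\ge0$, and $\Delta v=\beta\cd M(1-e^{-v})$ lies between $0$ and $\beta\cd Mv$. Harnack's inequality at scale $\beta^{-1/2}$ and \eqref{A3} give $v\ge c$ on $\partial\Sigma$, so $\mub-f_k$ does not tend to zero there.
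\end{remark}

The paper proceeds as follows. Section~\ref{secex} constructs a minimizer and derives \eqref{EL}. Section~\ref{seccomp} proves the comparison principle, which yields uniqueness and the upper bound in \eqref{key}. Section~\ref{seclow} proves the lower bound and deduces \eqref{r1}--\eqref{r5}, and Section~\ref{secreg} proves \eqref{r6}. No result of \cite{AS} is used.

\section{Existence of a minimizer and first properties}\label{secex}

From now on $c$ and $C$ are positive constants determined by $V$ and $d$, whose values may change from line to line. Apart from the mean value and maximum principles, the only elliptic estimate we need is the elementary gradient bound for Poisson's equation: if $v$ and its distributional Laplacian are bounded in $B_r(x)$, then $v$ is $C^1$ there and
\begin{equation}\label{grad}
|\nabla v(x)|\le C\big(r^{-1}\|v\|_{L^\infty(B_r(x))}+r\|\Delta v\|_{L^\infty(B_r(x))}\big).
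\end{equation}
See \cite[Theorem 3.9 and Lemma 4.1]{GT}; the nonsmooth case follows by mollification.

Let $\PP$ be the set of bounded probability densities $\mu$ with $\int\ell\mu<\infty$. It contains $\muv$.

\begin{lem}\label{pot}
Let $\mu,\nu\in\PP$. Then $h^\mu\in C^1(\R^d)$, the function $h^\mu+\ell$ is bounded, and
\begin{equation}\label{decay}
\lim_{R\to\infty}R^{-2}\int_{B_R}|h^\mu-h^\nu|=0 .
\end{equation}
In particular $h^\mu-h^\nu$ and $\zeta-W$ are bounded.
\end{lem}

\begin{proof}
The function $\ell$ is even and subadditive, and $0\le\g+\ell\in L^1+L^\infty$. Hence
\[
|\g(x-y)+\ell(x)|\le(\g+\ell)(x-y)+\ell(y),
\]
and integrating against $\mu(y)\,dy$ shows that $h^\mu+\ell$ is bounded. Since $\Delta h^\mu$ is bounded, $h^\mu\in C^1$. Next let $F(z):=\int_{B_1}|\g(x-z)-\g(x)|\,dx$. As $\mu$ and $\nu$ have the same mass, scaling gives
\[
R^{-2}\int_{B_R}|h^\mu-h^\nu|\le\int F(y/R)\,(\mu+\nu)(y)\,dy .
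\]
We have $F\le C(1+\ell)$ and $F(z)\to0$ as $z\to0$, so \eqref{decay} follows by dominated convergence.
\end{proof}

Since $W$ is bounded below and $2\ell e^{-3\beta W/4}\le e^{-\beta W/2}+\ell^2e^{-\beta W}$, assumption \eqref{A4} implies
\begin{equation}\label{int}
\int(1+\ell+|W|)\,e^{-\theta W}<\infty\qquad\text{for all }\theta\ge\tfrac34\beta .
\end{equation}
In particular $\rho:=Z^{-1}e^{-\beta W}$ belongs to $\PP$, where $Z:=\int e^{-\beta W}$. Introducing the kernel $G(x,y):=\g(x-y)+\ell(x)+\ell(y)\ge0$ and the relative entropy $H(\mu|\rho):=\int\mu\log(\mu/\rho)$, we can regroup the terms of $\E_\beta$ as
\begin{equation}\label{regroup}
\E_\beta(\mu)=\frac12\iint G\,d\mu\,d\mu+\frac1\beta H(\mu|\rho)-\frac1\beta\log Z .
\end{equation}
This is an identity when $\int Vd\mu<\infty$. Otherwise \eqref{energy} may be of the form $\infty-\infty$, and we take \eqref{regroup} as the definition. Assigning the value $+\infty$ instead would change nothing, because the minimizer found below is bounded by a multiple of $\rho$ and so integrates $V$.

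\begin{lem}\label{exist}
The functional $\E_\beta$ has a minimizer. Every minimizer belongs to $\PP$ and has a positive $C^1$ density satisfying \eqref{EL} for some constant $c_\beta$.
\end{lem}

\begin{proof}
The function $H(\cdot|\rho)$ is nonnegative, convex and weakly lower semicontinuous, has weakly compact sublevel sets, and vanishes only at $\rho$ \cite[Section 1.4]{DE}. The kernel $G$ is nonnegative and lower semicontinuous, and by Lemma~\ref{pot} the function $\int G(\cdot,y)\nu(y)\,dy$ is bounded for each $\nu\in\PP$. Thus $\E_\beta(\rho)<\infty$, and \eqref{regroup} attains its minimum.

Let $\mu$ be a minimizer. Then $\mu\ll\rho$, and $U:=\int G(\cdot,y)\,d\mu(y)\ge0$ is finite $\mu$-a.e. Hence $z:=\int e^{-\beta U}\rho>0$, and $\nu:=z^{-1}e^{-\beta U}\rho\le z^{-1}\rho$ belongs to $\PP$. By convexity of the entropy, as $s\downarrow0$,
\begin{align*}
0\le\E_\beta\big((1-s)\mu+s\nu\big)-\E_\beta(\mu)
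&\le s\int U\,d(\nu-\mu)+\frac s\beta\big(H(\nu|\rho)-H(\mu|\rho)\big)+O(s^2)\\
&=-\frac s\beta H(\mu|\nu)+O(s^2).
\end{align*}
Therefore $\mu=\nu\in\PP$. As $U+W=h^\mu+V+\int\ell\mu$, this is \eqref{EL}, whose right side is positive and $C^1$.
\end{proof}

\section{The comparison principle and the upper bound}\label{seccomp}

\begin{lem}\label{dom}
Let $\mu,\nu\in\PP$ and $a\in\R$. If $\mu<\nu$ a.e.\ in the set $\{h^\mu-h^\nu>a\}$, then this set is empty.
\end{lem}

\begin{proof}
Let $u:=h^\mu-h^\nu$. Take a smooth nondecreasing $\phi:\R\to[0,1]$ with $\{\phi>0\}=(a,\infty)$, and let $\Phi(s):=\int_0^s\phi$, so that $|\Phi(u)|\le|u|$. Take a smooth $\chi$ with $\mathbf 1_{B_{R/2}}\le\chi\le\mathbf 1_{B_R}$ and $|\Delta\chi|\le CR^{-2}$. Testing $\Delta u=\cd(\nu-\mu)$ with $\chi\phi(u)$ gives
\[
\cd\int\chi\,\phi(u)(\nu-\mu)=-\int\chi\,\phi'(u)|\nabla u|^2+\int\Phi(u)\Delta\chi\le CR^{-2}\int_{B_R}|u| .
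\]
The right side tends to $0$ as $R\to\infty$ by \eqref{decay}. The function $\phi(u)(\nu-\mu)$ is positive a.e.\ in the open set $\{u>a\}$ and vanishes elsewhere, so this set is empty.
\end{proof}

Fix a minimizer $\mub$, and recall that $T_b\nu=\exp(-\beta(h^\nu+V-b))$.

\begin{prop}\label{comp}
Let $\nu\in\PP$ and $b\in\R$. If $\nu\le T_b\nu$ a.e., then $\mub\le T_b\nu$ in $\R^d$. If $\nu\ge T_b\nu$ a.e., then $\mub\ge T_b\nu$ in $\R^d$.
\end{prop}

\begin{proof}
By \eqref{EL},
\[
\{\mub>T_b\nu\}=\{h^\nu-h^{\mub}>b-c_\beta\},\qquad \{\mub<T_b\nu\}=\{h^{\mub}-h^\nu>c_\beta-b\}.
\]
Under the first hypothesis, $\nu<\mub$ a.e.\ in the first set. Under the second, $\mub<\nu$ a.e.\ in the second set. In each case the set is empty by Lemma~\ref{dom}.
\end{proof}

\begin{coro}\label{upper}
The minimizer is unique, and $\mub\le Me^{-\beta\zeta}$ in $\R^d$.
\end{coro}

\begin{proof}
By Lemma~\ref{exist}, any minimizer $\nu$ satisfies $\nu=T_b\nu$ for some $b$, so it equals $\mub$. For the bound, take $b:=c_\infty+\beta^{-1}\log M$. Then $T_b\muv=Me^{-\beta\zeta}\ge M\mathbf 1_\Sigma\ge\muv$, and Proposition~\ref{comp} applies.
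\end{proof}

\section{The heat flow barrier and the optimal estimates}\label{seclow}

Let $\beta_0\ge2$ be the infimum of the numbers $\beta>2$ that satisfy \eqref{A4}. It depends only on $V$ and $d$, and from now on $\beta\ge\beta_0$. Since $\frac43\beta_0$ satisfies \eqref{A4} and $\zeta-W$ is bounded, \eqref{int} gives
\begin{equation}\label{int0}
\int(1+\ell+\zeta)\,e^{-\beta_0\zeta}\le C .
\end{equation}
By \eqref{A3},
\begin{equation}\label{far}
e^{-\beta\zeta}\le e^{-\alpha(\beta-\beta_0)}e^{-\beta_0\zeta}\le C\beta^{-2}e^{-\beta_0\zeta}\quad\text{in }\{\delta>1\}.
\end{equation}
We use the regularity of $\partial\Sigma$ only through two volume bounds, which hold for the closure of any bounded Lipschitz open set:
\begin{align}
|\Sigma\cap B_r(y)|&\ge cr^d&&\text{for } y\in\Sigma,\ 0<r\le\alpha^{-1/2},\label{dens}\\
|\{0<\delta\le r\}|&\le Cr&&\text{for } 0<r\le1.\label{tube}
\end{align}

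\subsection{The lower bound}

\begin{lem}\label{barrier}
There are $c_1,C_1>0$ depending only on $V$ and $d$, and $\nu\in\PP$, such that
\[
|h^\nu-h^{\muv}|\le C_1/\beta\qquad\text{and}\qquad \nu\ge c_1e^{-\beta\zeta}\qquad\text{in }\R^d .
\]
\end{lem}

\begin{proof}
Let $p_t(x):=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}$ be the heat kernel, and let $\sigma$ be the probability density proportional to $e^{-\beta_0\zeta}$. It does not depend on $\beta$, and it lies in $\PP$ by \eqref{int0}. Define
\[
\nu:=\Big(1-\frac1\beta\Big)\,p_t*\muv+\frac1\beta\,\sigma\in\PP,\qquad t:=\frac1{2\alpha\beta}.
\]
Since $h^{p_s*\muv}=p_s*h^{\muv}$ and $\partial_s(p_s*h^{\muv})=p_s*\Delta h^{\muv}=-\cd\,p_s*\muv$, we have
\[
0\le h^{\muv}-h^{p_t*\muv}=\cd\int_0^tp_s*\muv\,ds\le\cd Mt .
\]
As $h^\sigma-h^{\muv}$ is bounded by Lemma~\ref{pot}, the first inequality follows.

Given $x$, let $y$ be a point of $\Sigma$ nearest to $x$. For $z\in B_{\sqrt t}(y)$ we have $|x-z|^2\le2\delta(x)^2+2t$. Since $\muv\ge\alpha/\cd$ in $\Sigma$, \eqref{dens} gives
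\[
(p_t*\muv)(x)\ge c\,t^{-d/2}e^{-\delta(x)^2/(2t)}\,|\Sigma\cap B_{\sqrt t}(y)|\ge c\,e^{-\alpha\beta\delta(x)^2}.
\]
In view of \eqref{A3} and $\beta\ge2$, this proves the second inequality in $\{\delta\le1\}$. In $\{\delta>1\}$ it follows from $\nu\ge\sigma/\beta$ and \eqref{far}.
\end{proof}

\begin{proof}[Proof of \eqref{key}]
The upper bound is Corollary~\ref{upper}. Take $\nu$ from Lemma~\ref{barrier} and set $b:=c_\infty+\beta^{-1}(\log c_1-C_1)$. Then
\[
c_1e^{-2C_1}e^{-\beta\zeta}\le T_b\nu\le c_1e^{-\beta\zeta}\le\nu ,
\]
so Proposition~\ref{comp} yields $\mub\ge T_b\nu\ge c_1e^{-2C_1}e^{-\beta\zeta}$.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of \eqref{r1}--\eqref{r5}]
The bounds \eqref{r1} follow from \eqref{key}, \eqref{zeta} and $\zeta\ge W-C$.

For \eqref{r2}, by \eqref{key} and \eqref{A3} it suffices to check the standard bound $\zeta\le C\delta^2$ in $\{\delta\le1\}$. Let $r:=\delta(x)\in(0,1]$ and choose $y\in\Sigma$ with $|x-y|=r$. Since $\zeta\ge0$ and $|\Delta\zeta|\le C$ in $B_{2r}(y)\supseteq B_r(x)$, the mean value inequalities give
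\[
\zeta(x)\le\fint_{B_r(x)}\zeta+Cr^2\le2^d\fint_{B_{2r}(y)}\zeta+Cr^2\le2^d\zeta(y)+Cr^2=Cr^2 .
\]

Let $v:=h^{\mub}-c_\beta-h^{\muv}+c_\infty$. By \eqref{EL} we have $e^{-\beta v}=\mub e^{\beta\zeta}$, so \eqref{r3} is a restatement of \eqref{key}. As $|\Delta v|=\cd|\mub-\muv|\le\cd M$, the estimate \eqref{grad} with $r=\beta^{-1/2}$ then gives \eqref{r4}.

Finally, \eqref{key} implies $\mub(1+|\log\mub|)\le C(1+\beta\zeta)e^{-\beta\zeta}$. The integral of the right side over $\{\delta>1\}$ is at most $C/\beta$, by \eqref{far} and \eqref{int0}. By \eqref{A3}, the layer cake formula and \eqref{tube}, its integral over $\{0<\delta\le1\}$ is at most
\[
C\int_{\{0<\delta\le1\}}e^{-\alpha\beta\delta^2/2}\le C\int_0^\infty\beta r^2e^{-\alpha\beta r^2/2}\,dr\le C\beta^{-1/2}.
\]
This proves \eqref{r5}.
\end{proof}

\section{Iterative approximation inside the droplet}\label{secreg}

In this section $V\in C^{2m}$, the constants may depend on $m$, and $\beta$ is large in terms of $V,d,m$. Fix a bounded open neighborhood $\Omega$ of $\Sigma$ in which $\Delta V\ge\alpha$. We set $f_{-1}:=1$, so that the recursion \eqref{fk} also holds for $k=-1$.

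\begin{lem}\label{lemfk}
For $0\le k\le m-1$, the function $f_k$ is well defined in $\Omega$, and
\[
f_k\ge\frac{\alpha}{2\cd},\qquad \|f_k\|_{C^{2(m-k-1)}(\Omega)}\le C,\qquad \|f_k-f_{k-1}\|_{C^{2(m-k-1)}(\Omega)}\le C\beta^{-k}.
\]
If $V\in C^{2m,\gamma}$, then $f_k\in C^{2(m-k-1),\gamma}(\Sigma)$.
\end{lem}

\begin{proof}
The case $k=0$ is clear. Suppose that the bounds hold up to some $k\le m-2$, and write
\[
f_{k+1}-f_k=\frac1{\beta\cd}\Delta\log\frac{f_k}{f_{k-1}}=\frac1{\beta\cd}\Delta\bigg((f_k-f_{k-1})\int_0^1\frac{ds}{sf_k+(1-s)f_{k-1}}\bigg).
\]
The integral is bounded in $C^{2(m-k-1)}(\Omega)$, which gives the third bound for $k+1$. Summing the differences, we get $\|f_{k+1}-f_0\|_{C^{2(m-k-2)}(\Omega)}\le C/\beta$, and the other two bounds follow for large $\beta$. The last assertion holds because the $f_k$ are positive and each step of \eqref{fk} costs two derivatives.
\end{proof}

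Fix an even $n$ with $0\le n\le2m-4$, and put $k:=m-2-n/2$ and $\ep:=\beta^{-1/2}$. Lemma~\ref{lemfk} gives
\begin{equation}\label{fkb}
\|f_k\|_{C^{n+2}(\Omega)}\le C,\qquad \|f_{k+1}-f_k\|_{C^n(\Omega)}\le C\beta^{-k-1}.
\end{equation}

\begin{prop}\label{local}
There are $c,C>0$ such that, for all $x\in\Sigma$ and $0\le j\le n+1$,
\[
\sup_{B_\ep(x)}|\nabla^j(\mub-f_k)|\le C\ep^{-j}E(x),\qquad\text{where } E(x):=e^{-c\dist(x,\Sigma^c)/\ep}+\beta^{-k-1}.
\]
\end{prop}

\begin{proof}
Let $w:=\log(\mub/f_k)$. Since $\mub\in C^1$, we have $h^{\mub}\in C^2$ and hence $w\in C^2(\Omega)$. By \eqref{EL} and \eqref{fk}, $\Delta\log\mub=\beta\cd(\mub-f_0)$ and $\Delta\log f_k=\beta\cd(f_{k+1}-f_0)$. Subtracting,
\begin{equation}\label{eqw}
\ep^2\Delta w=\cd f_k(e^w-1)-\cd(f_{k+1}-f_k).
\end{equation}
For large $\beta$ the set $\Sigma':=\{\delta\le(n+2)\ep\}$ lies in $\Omega\cap\{\delta\le1\}$. By \eqref{r2} and Lemma~\ref{lemfk}, $|w|\le C$ in $\Sigma'$.

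\smallskip
\emph{Step 1. We show that $|w|\le CE$ in $\Sigma'$.}
Outside the interior of $\Sigma$ this is clear, because $E\ge1$ there. So let $r:=\dist(x,\Sigma^c)>0$. The function $a:=\cd f_k\int_0^1e^{sw}\,ds$ satisfies $a\ge\kappa^2$ in $\Sigma$ for a constant $\kappa>0$ independent of $\beta$. With $L:=-\ep^2\Delta+a$, \eqref{eqw} and \eqref{fkb} give $|Lw|\le C\beta^{-k-1}$. Consider
\[
\psi(y):=\frac{\sum_{i=1}^d\cosh\big(\kappa(y_i-x_i)/\ep\big)}{\cosh\big(\kappa r/(\ep\sqrt d)\big)}+\beta^{-k-1}.
\]
Then $L\psi\ge\kappa^2\beta^{-k-1}$ in $B_r(x)$. On $\partial B_r(x)$ we have $\psi\ge1$, because $|y_i-x_i|\ge r/\sqrt d$ for some $i$. The maximum principle for $L$ gives $|w|\le C\psi$ in $B_r(x)$. Evaluating at $x$ proves the claim, with $c=\kappa/\sqrt d$.

\smallskip
\emph{Step 2. We estimate the derivatives.}
Fix $x\in\Sigma$. For a function $f$ write $\hat f(y):=f(x+\ep y)$, $y\in B_{n+2}$. As $\ep\le1$, the bounds \eqref{fkb} remain true for the rescaled functions, and \eqref{eqw} becomes
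\[
\Delta\hat w=\cd\hat f_k(e^{\hat w}-1)-\cd(\hat f_{k+1}-\hat f_k).
\]
We claim that, for $0\le j\le n+1$,
\begin{equation}\label{ind}
\|\hat w\|_{C^j(B_{n+2-j})}\le CE(x)\qquad\text{and}\qquad\|\hat f_k(e^{\hat w}-1)\|_{C^j(B_{n+2-j})}\le CE(x).
\end{equation}
For each $j$ the first bound implies the second, by the chain rule, \eqref{fkb} and $E\le2$. For $j=0$ the first bound follows from Step 1, since $\hat E\le CE(x)$ in $B_{n+2}$. If \eqref{ind} holds for some $j\le n$, then the equation and \eqref{fkb} give $\|\Delta\hat w\|_{C^j(B_{n+2-j})}\le CE(x)$. Applying \eqref{grad} on unit balls to the derivatives of $\hat w$ of order $j$, we obtain the first bound for $j+1$. This proves \eqref{ind}. Since $\mub-f_k=f_k(e^w-1)$, the proposition is the case $j=n+1$, scaled back.
\end{proof}

\begin{proof}[Proof of \eqref{r6}]
In $\Sigma_r$ we have $E\le E_r:=e^{-cr/\ep}+\beta^{-k-1}$. Proposition~\ref{local} thus gives $\|\mub-f_k\|_{C^n(\Sigma_r)}\le C\ep^{-n}E_r$. Let $F:=\nabla^n(\mub-f_k)$ and $x,y\in\Sigma_r$. Using the proposition with $j=n+1$ if $|x-y|<\ep$, and with $j=n$ otherwise, we find
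\[
|F(x)-F(y)|\le C\ep^{-n}E_r\min\big(1,|x-y|/\ep\big)\le C\ep^{-n-\gamma'}E_r\,|x-y|^{\gamma'} .
\]
Since $\ep^{-n-\gamma'}\beta^{-k-1}=\beta^{1+n-m+\gamma'/2}$, this is \eqref{r6}, and Theorem~\ref{main} is proved.
\end{proof}

\end{document}
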